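# Frozen Random Networks Contain Strong Lottery Tickets Down to a Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong lottery ticket (SLT) is a subnetwork of a random network that approximates a target with no training of the weights. Otsuka et al. (2024) showed that tickets survive when a random part of the source network is frozen, so that a mask is stored only for the remaining free edges. Their theorem does not say how far freezing can go. This paper determines that limit, up to absolute constants, for Gaussian ReLU networks whose frozen edges are locked. For a source of width $n$ and a much narrower target of width $d$, the critical fraction of free edges has order $(d/n)^3$. Above this threshold, a deep source that is frozen in every layer contains a ticket for any given target of bounded norm and depth. Below it, added depth does not help: no subnetwork with a bounded Lipschitz constant approximates even a typical orthogonal map. The threshold is not a counting bound. Each layer costs order $d^3/n$ mask bits to compensate for rank collapse, and a feedback rule attains this rate.

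## 1 Introduction

The strong lottery ticket hypothesis asserts that pruning alone can turn a large random network into a good approximation of a smaller one (Zhou et al., 2019; Ramanujan et al., 2020; Malach et al., 2020). The random weights come from a seed, so the stored model is only the binary *supermask*. Inference hardware has been built on this fact (Hirose et al., 2022).

Otsuka et al. (2024) shrink the supermask by *freezing* random edges before the search. Their new operation is *locking*: a locked edge belongs to every subnetwork and takes no storage. They prove that tickets exist for fixed freezing ratios and sufficiently large width, and they leave open the problem of finding bounds that capture the effect of freezing.

The basic form of this problem is: *how much of a random network can be frozen?* Let $s$ be the fraction of free edges, and let $\alpha=d/n$ be the ratio of target width to source width. A source of depth $L_S$ has about $sn^2L_S$ mask bits, and a target layer needs about $d^2$. Counting therefore requires only $s\gtrsim\alpha^2/L_S$. This suggests that enough depth compensates for any freezing ratio.

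This paper shows that depth compensates down to $s\asymp\alpha^3$ and no further. Its contributions are:

- **Existence.** If $s\ge C\alpha^3$, a deep source frozen in every layer contains a ticket for any given target (Theorem 3.1). At this rate a source layer has far fewer free edges than a target layer has weights.
- **Non-existence.** If $s\le c\alpha^3$, Lipschitz tickets fail to exist at every depth (Theorem 3.2). The bound holds however the free edges are divided among the layers, provided no neuron has too many. Even a fully locked layer thus has a price in mask bits.
- **Structured pruning.** The same argument shows that neuron pruning needs width $\Omega(d^{3/2})$ for Lipschitz tickets, at every depth (Corollary 3.4).

## 2 Preliminaries

This section reviews the earlier existence results and the outside tools used here.

### 2.1 Strong Lottery Tickets in Unfrozen Networks

Malach et al. (2020) proved existence at polynomial width. Pensia et al. (2020) reduced the overhead to a logarithm and gave a counting lower bound at constant depth. Burkholz (2022) showed that one extra layer suffices. More recently, Kumar and Natale (2026) treated quantized weights, and Ferré et al. (2026) proved lower bounds for neuron pruning with one hidden layer. The logarithmic results rest on subset-sum approximation.

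**Lemma 2.1 (Lueker, 1998).** *There is $c>0$ such that, for large $m$ and independent $X_1,\dots,X_m\sim U[-1,1]$, the following holds with probability at least $1-e^{-cm}$. Every $z\in[-\frac12,\frac12]$ is within $e^{-cm}$ of a subset sum of the $X_i$.*

Here this lemma is used only to cancel biases, never to approximate a target weight.

### 2.2 Strong Lottery Tickets in Sparse and Frozen Networks

Gadhikar et al. (2023) extended the subset-sum argument to randomly pre-pruned sources. Otsuka et al. (2024), the closest work, extended it to locked edges. Their source has one more layer than the target, its first two layers are unfrozen, and the dependence of the width on the freezing ratio is unspecified.

Their argument cancels a sum of locked weights separately for each target weight. With $n/d$ copies of each neuron, this sum is typically as large as $\sqrt{n/d}$ single weights, while $sn/d$ free weights are available. Separate cancellation is therefore suited to $s\gtrsim\alpha^{1/2}$.

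### 2.3 Rank Collapse and Feedback Control

The top Lyapunov exponents of a product of $n\times n$ Gaussian matrices are spaced about $1/(2n)$ apart (Newman, 1986; Hanin and Paouris, 2021). Long products are thus nearly of low rank. In networks this is known as rank collapse (Daneshmand et al., 2020; see also Haas et al., 2026).

Two ideas from control theory motivate the proofs. Small perturbations can hold a chaotic system on an unstable orbit (Ott et al., 1990). Stabilization requires a data rate equal to the sum of the unstable exponents (Tatikonda and Mitter, 2004; Nair and Evans, 2004). The construction also uses the flat representations of Kashin (1977) and Lyubarskii and Vershynin (2010), and the following bound.

**Lemma 2.2 (Brailovskaya and van Handel, 2024).** *Let $X$ be a sum of independent centered random matrices of size at most $n\times n$. Suppose that $\nu^2=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$ is bounded. Suppose also that each summand, and the covariance matrix of the entries of $X$, has norm at most $n^{-1/3}$. Then $\|X\|\le2\nu+o(1)$ with probability $1-o(1)$.*

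This is their sharp matrix concentration theorem (Section 2.3.2 there), applied to the self-adjoint dilation of $X$ with $t=\log^2n$.

## 3 The Critical Freezing Ratio

This section defines the model, states the two bounds and explains their proofs. The full proofs are in Appendices A and B.

### 3.1 Frozen Sources, Targets and Tickets

Write $\sigma$ for the ReLU, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $d<n$, and for convenience let $d$ be a multiple of $64$.

**Source network.** The source has $L_S$ weight layers, hidden width $n$, and $d$ linear outputs. Its weights are independent $N(0,1/n)$ variables. It has no biases, but its input is $(x,\beta)\in\mathbb R^{d+1}$ with the constant coordinate $\beta=n^4$.

**Freezing.** Each edge of each layer is independently *free* with probability $s$, and is *locked* otherwise. The freezing ratio is $1-s$. A supermask $m$ deletes some of the free edges and defines a function $f_m(x)$.

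**Target network.** A target of depth $L_T$ is $f_T(x)=T_{L_T}\sigma(\cdots\sigma(T_1x))$, where $T_i\in\mathbb R^{d\times d}$ and $\|T_i\|\le1$.

**Ticket.** An $(\varepsilon,\Lambda)$-*ticket* is a supermask $m$ with an output scale $\lambda>0$ such that, on the unit ball, $\lambda f_m$ is $\Lambda$-Lipschitz and $|\lambda f_m-f_T|\le\varepsilon$.

"With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$, with $\alpha=d/n$, $s$ and the depths fixed. The letters $c,C$ denote positive absolute constants.

### 3.2 SLT Existence Above the Threshold

**Theorem 3.1 (Existence).** *Let $0<\varepsilon\le\frac14$, and suppose that*
$$\alpha\le c\,\varepsilon^2/L_T^2,\qquad s\ge C\alpha^3,\qquad L_S\ge CL_T\,\alpha^{-3}.$$
*For any sequence of targets of depth at most $L_T$, the frozen source contains an $(\varepsilon,2)$-ticket w.h.p.*

Each target layer is assigned a stage of many source layers. The constant input holds the ReLU gates fixed inside the stage, so the stage acts linearly.

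The unmasked linear layers already have a trajectory that ends at the target matrix. The mask makes the actual signal *synchronize* with that trajectory. For this it suffices to control the $O(d)$ directions that later layers amplify most, because rank collapse erases discrepancies in all other directions.

The exponent comes from a balance. The tracking error grows at rate $O(\alpha)$ per layer, so the mask must remove a fraction $C\alpha$ of it in every layer. Rounding the correction to a binary mask creates noise, which keeps the Frobenius norm of the error near $\sqrt{sd}$. One layer can apply a correction of Frobenius norm $cs\sqrt n$. The loop closes when
$$C\alpha\sqrt{sd}\le cs\sqrt n,\qquad\text{that is, when } s\gtrsim\alpha^3 .$$

### 3.3 SLT Non-Existence Below the Threshold

**Theorem 3.2 (Non-Existence).** *Fix any value of $\beta$ and any $\Lambda\ge1$. Fix any set of $N_{\rm free}$ free edges, with at most $d/32$ of them leaving each neuron. Let $O$ be a uniformly random orthogonal matrix, independent of the source. The probability that a $(\frac14,\Lambda)$-ticket for $x\mapsto Ox$ exists is at most*
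$$2^{N_{\rm free}}\min\Big\{e^{-cd^2},\ \ 2^{nL_S}(2\Lambda)^{d^2/64}\exp\Big(-\frac{L_Sd^3}{1024\,n}\Big)\Big\}.\tag{1}$$
*In particular, it is at most $e^{-c'd^2}$, for an absolute $c'>0$, whenever*
$$d^3\ge Cn^2\qquad\text{and}\qquad N_{\rm free}\le\frac{c'L_Sd^3}{n\log(2\Lambda)}.\tag{2}$$

The first term in (1) is the counting bound. The second comes from rank collapse. A ticket must have a Jacobian that expands volumes of different dimensions at comparable rates. For a fixed mask, every layer reduces the probability bound for this event by a factor $e^{-d^3/(1024n)}$. A longer mask has to make up the loss.

### 3.4 Result Analysis

Fix $\varepsilon\le\frac14$ and $L_T$. Call $s$ *sufficient* if, at some source depth, every sequence of targets of depth at most $L_T$ has an $(\varepsilon,2)$-ticket w.h.p. Let $s_*(\alpha)$ be the infimum of the sufficient values.

**Corollary 3.3 (Critical Freezing Ratio).** *For $\alpha\le c\varepsilon^2/L_T^2$,*
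$$c\,\alpha^3\le s_*(\alpha)\le C\,\alpha^3 .$$

*Proof.* The upper bound is Theorem 3.1. If $s\le c\alpha^3$, then w.h.p. every neuron has at most $2sn\le d/32$ free outgoing edges and $N_{\rm free}\le2sn^2L_S$. So (2) holds. Averaging over $O$ gives deterministic targets that w.h.p. have no ticket. ∎

Thus, as the freezing ratio tends to one, the necessary and sufficient width is $n\asymp d\,s^{-1/3}$. By the first term of (1), a source of bounded depth needs $n\gtrsim d\,s^{-1/2}$. No construction of bounded depth can therefore reach the threshold.

The proof of Theorem 3.2 also covers masks that delete neurons.

**Corollary 3.4 (Neuron Pruning).** *Suppose that subnetworks are formed by deleting arbitrary hidden neurons instead of edges. If $n\le c\,d^{3/2}/\sqrt{\log(2\Lambda)}$, then at every depth a $(\frac14,\Lambda)$-ticket for $x\mapsto Ox$ exists with probability at most $e^{-cd^2}$.*

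## 4 Limitations

1. The weights are Gaussian and all frozen edges are locked. Binary weights and mixtures with pre-pruning are not covered.
2. The construction uses a large constant input and one output scale. The lower bound allows both.
3. The lower bound depends logarithmically on the Lipschitz constant of the ticket. Whether tickets with enormous Lipschitz constants can pass the threshold is open.
4. The construction has error $O(\sqrt\alpha)$ per target layer. The threshold is therefore established for fixed accuracy and small $\alpha$.
5. The result optimizes the freezing ratio, not the total mask size. At the threshold, depth of order $\alpha^{-1}$ is necessary, and the construction uses order $\alpha^{-3}$ per target layer. The constants are large and no experiments are reported.

## 5 Conclusion

Locked edges take no storage, but their layers drive rank collapse, and the supermask pays order $d^3/n$ bits per layer to counteract it. This cost sets a critical freezing ratio of $1-\Theta((d/n)^3)$, which counting does not detect. Up to that ratio, feedback through the few free edges steers a deep random network to the target.

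## References

- T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024. arXiv:2201.05142.
- R. Burkholz. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.
- F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- H. Daneshmand, J. Kohler, F. Bach, T. Hofmann and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.
- D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
- A. Gadhikar, S. Mukherjee and R. Burkholz. Why random pruning is all we need to start sparse. *ICML*, 2023.
- N. Haas, F. Gatine, A. Cosse and Z. Bouraoui. Why deep Jacobian spectra separate. arXiv:2602.12384, 2026.
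- B. Hanin and G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. *GAFA*, 2021.
- K. Hirose et al. Hiddenite: 4K-PE hidden network inference 4D-tensor engine. *ISSCC*, 2022.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- A. Kumar and E. Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.
- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
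- G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.
- C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 1986.
- H. Otsuka, D. Chijiwa, Á. López García-Arias, et al. Partially frozen random networks contain compact strong lottery tickets. arXiv:2402.14029, 2024.
- E. Ott, C. Grebogi and J. Yorke. Controlling chaos. *Phys. Rev. Lett.*, 1990.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum. *NeurIPS*, 2020.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi and M. Rastegari. What's hidden in a randomly weighted neural network? *CVPR*, 2020.
- S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control*, 2004.
- H. Zhou, J. Lan, R. Liu and J. Yosinski. Deconstructing lottery tickets: zeros, signs, and the supermask. *NeurIPS*, 2019.

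## A Proof of SLT Existence Above the Threshold

### A.1 Conventions and Tools

Surplus free edges can be kept, so assume $s=K\alpha^3$. Put $k=Ad$. The absolute constants $C_0,A,C_1,C_2,K$ are chosen below, in that order, and then $\alpha$ is taken small enough. Inside the proofs, $c$ and $C$ never depend on $K$ or $\alpha$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on $\alpha$ and the depth. Since the depth is fixed, events that hold w.h.p. for each layer, or each pair of layers, hold w.h.p. for all of them.

The following standard facts hold w.h.p.

- **(F1)** An $n\times n$ matrix $W$ with independent $N(0,1/n)$ entries satisfies $\|W\|\le3$, $\max|W_{ij}|\le n^{-1/2}\log n$, $\|W\mathbf 1\|_\infty\le\log n$ and $\|(W_{ij}^2-\frac1n)_{ij}\|\le Cn^{-1/2}$.
- **(F2)** Let $U$ be a uniformly random $n\times k$ matrix with orthonormal columns. Every row has squared norm at most $2k/n$. Every submatrix formed by at most $\delta n$ rows has norm at most $\frac12$, where $\delta>0$ is absolute.
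- **(F3)** Let $q\le p\le n'/10$, with $p\to\infty$. A $p\times q$ corner of a uniformly random $n'\times n'$ orthogonal matrix has norm at most $C\sqrt{p/n'}$. If $q\le p/2$, its least singular value is at least $c\sqrt{p/n'}$.

The first lemma controls Gram matrices along a product.

**Lemma A.1 (Wishart Chains).** *Let $p\le n/10$ with $p\to\infty$, and let $3n/4\le m\le n$. Let $G_0,G_1,\dots$ be a bounded number of positive definite $p\times p$ matrices, adapted to a filtration. Let $n\Omega_j$ be adapted Wishart matrices with $m$ degrees of freedom, each independent of the past. Put $G_j^\sharp=G_{j-1}^{1/2}\Omega_jG_{j-1}^{1/2}$. There is an absolute constant $C_0$ such that, w.h.p., the following hold for all $l<t$.*

1. *If $G_j\succeq\theta G_j^\sharp$ for $l<j\le t$, then $G_t\succeq c\big(\theta\frac mn e^{-C_0p/(2n)}\big)^{t-l}G_l$.*
2. *If $G_j\preceq\theta G_j^\sharp+y_jI$ with $y_j\ge0$ for $l<j\le t$, and $\mu=\theta\frac mne^{C_0p/(2n)}$, then*
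$$\|G_t\|\le C\mu^{t-l}\|G_l\|+C\sum_{l<j\le t}\mu^{t-j}y_j.$$

*Proof.* Let $\chi_1,\dots,\chi_r$ be independent copies of $\chi^2_{m'}/m'$, where $m'\ge n/2$ and $r$ is bounded. For $u\ge1$, the Chernoff bound gives
$$\mathbb P\Big(\Big|\sum_j\log\chi_j\Big|>u\Big)\le2e^{-cn\min(u^2/r,\,u)}.$$
For $u=C(1+rp/n)$ this is at most $2e^{-3p}$. That permits a union bound over a $\frac14$-net of the unit sphere with $9^p$ points.

For a fixed net point $z$, the ratios $z^\top G_j^\sharp z/z^\top G_{j-1}z$ are independent copies of $\chi_m^2/n$. Iterate the scalar inequality for $z^\top G_jz$, and use $\|G_t\|\le2\max_z z^\top G_tz$. This gives part 2.

For $z=G_l^{1/2}z_0$ with $z_0$ in the net, the ratios $z^\top(G_j^\sharp)^{-1}z/z^\top G_{j-1}^{-1}z$, $j>l$, are independent copies of $n/\chi^2_{m-p+1}$. The same argument bounds $\|G_l^{1/2}G_t^{-1}G_l^{1/2}\|$ and gives part 1. ∎

Generate a layer from three independent arrays: two matrices $W,w$ with independent $N(0,1/n)$ entries, and a set $S$ of free *steering* edges that contains each edge with probability $s$. The true weight is $w_{ij}$ on $S$ and $W_{ij}$ off $S$. The *reference matrix* $W$ is thus exactly Gaussian, and is independent of the steering edges and their weights.

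**Lemma A.2 (Steering by Deletion).** *Let $n^{-0.4}\le s\le\frac12$, and condition on a matrix $W$ satisfying (F1). Fix $D$ with $|D_{ij}|\le s/(7\sqrt n)$. There is a randomized mask for which the masked layer equals*
$$(1-s)(W+D+N),$$
*where $N$ has independent centered entries of variance $O(\log^2n/n)$. Fix also a vector $a$, a matrix $U$ satisfying (F2), and an $n\times d$ matrix $V$ with orthonormal columns. Then w.h.p.*
$$\|N\|\le C\sqrt s+o(1),\qquad\|U^\top NV\|\le C\sqrt{s\alpha}+o(1),\qquad\|Na\|_\infty\le C\sqrt s\,\|a\|_\infty\log n .$$

*Proof.* For standard normal $g$, put $\omega=\mathbb E[g1_{\{0<g\le1\}}]>\frac17$. Keep a steering edge exactly when $0<\sqrt n\,w_{ij}\operatorname{sign}(D_{ij})\le1$ and an independent coin succeeds, with success probability $(1-s)\sqrt n|D_{ij}|/(s\omega)$.

The masked entry has mean $(1-s)(W_{ij}+D_{ij})$. It differs from $W_{ij}$ with probability at most $s$, and by at most $|W_{ij}|+n^{-1/2}$. Hence
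$$|N_{ij}|\le Cn^{-1/2}\log n,\qquad \mathbb EN_{ij}^2\le Cs\Sigma_{ij},\qquad\text{where }\Sigma_{ij}=W_{ij}^2+\tfrac1n .$$
The row and column sums of $\Sigma$ are at most $10$. Lemma 2.2 gives the first bound, and Bernstein's inequality gives the third.

For the second, write $X=U^\top NV=\sum N_{ij}u_iv_j^\top$, where $u_i,v_j$ are the rows of $U,V$. Since $|u_i|^2\le2k/n$, we have $\|\mathbb EX^\top X\|\le Cs\alpha$. For a unit vector $y$, put $p_i=(u_i\cdot y)^2$ and $q_j=|v_j|^2$. Then $\sum p_i=1$, $\sum q_j=d$, $|p|^2\le2k/n$ and $|q|^2\le d$. By (F1),
$$y^\top\mathbb E[XX^\top]y\le Cs\,p^\top\Sigma q\le Cs\Big(\frac{2d}n+\frac C{\sqrt n}|p||q|\Big)\le Cs\alpha .$$
The covariance of $X$ has norm at most $\max\mathbb EN_{ij}^2$, so Lemma 2.2 applies. ∎

Call a pair $(V,a)$ *spread* if
$$\|Vz+ua/\sqrt n\|_1\ge c\sqrt n\,(|z|+|u|)\qquad\text{for all }z\in\mathbb R^d,\ u\in\mathbb R .$$

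**Lemma A.3 (Flat Controls).**

1. *Let $U$ consist of some columns of a matrix satisfying (F2). For every $H$ there is $Q$ with $U^\top Q=H$, $\|Q\|\le2\|H\|$, and all rows satisfying $|Q_i|\le C\|H\|_F/\sqrt n$.*
2. *Let $(V,a)$ be spread. For all $Q$ and $b$ there is $D$ with $DV=Q$, $Da=b$ and $|D_{ij}|\le C(|Q_i|/\sqrt n+|b_i|/n)$.*

*Proof.* Part 1 is a matrix form of the truncation method of Lyubarskii and Vershynin. Let $I$ be the set of rows of $UH$ with norm above $\|H\|_F/\sqrt{\delta n}$, so that $|I|\le\delta n$. Let $Q^{(0)}$ be $UH$ with these rows set to zero. The remainder is $H-U^\top Q^{(0)}=U_I^\top U_IH$. Its operator and Frobenius norms are at most a quarter of those of $H$. Repeat with the remainder and sum the geometric series.

For part 2, consider the functional $Vz+ua/\sqrt n\mapsto Q_i\cdot z+ub_i/\sqrt n$. With respect to $\ell_1$, its norm is at most the stated bound. Extend it to $\mathbb R^n$ by the Hahn–Banach theorem, and take the extension as row $i$ of $D$. ∎

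### A.2 Simulating One Target Layer

A *stage* consists of an entry layer with $d+1$ inputs, $L$ transport layers, and an exit layer with $n$ outputs.

**Proposition A.4 (One Stage).** *Let $\|T\|\le1$, and fix $L\ge C\alpha^{-3}$. W.h.p. the stage has a mask with the following property. For all inputs $(y,\beta)$ with $|y|\le2$ and $\beta\ge n^4$, the exit pre-activations, multiplied by one fixed positive scalar, are*

- *$T'y+\beta u$ in the first $d$ coordinates, where $\|T'-T\|\le C\sqrt{K\alpha}$ and $|u|\le e^{-n^{0.2}}$;*
- *$\xi\beta+v\cdot y$ in coordinate $d+1$, where $2\le\xi\le n^L$ and $|v|=O(1)$;*
- *negative in all other coordinates.*

*Here $T',u,\xi,v$ do not depend on $(y,\beta)$.*

*Proof.* Let $W_1,\dots,W_L$ be the reference matrices of the transport layers, and let $W_{L+1}$ be that of the exit layer.

**Step 1: Backward frames.** Let $U_{L+1}$ consist of the first $k$ coordinate vectors. Obtain $U_{l-1}$ from $W_l^\top U_l$ by Gram–Schmidt. Then
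$$U_l^\top W_l=R_lU_{l-1}^\top,$$
where $R_l$ is a lower triangular $k\times k$ matrix and $\|R_l\|\le3$ by (F1). For $l\le L$, the frame $U_l$ is uniform and independent of $W_1,\dots,W_l$. Lemma A.1, applied backwards to $W_{l+1}^\top\cdots W_t^\top U_t$, gives
$$\|R_t\cdots R_{l+1}\|\le Ce^{C\alpha(t-l)}.\tag{3}$$

Let $\mathcal F_0$ be generated by the entry layer and all the matrices $U_l^\top W_l$. Let $\mathcal F_l$ also contain all randomness of transport layers $1,\dots,l$. Put $P_l=I-U_lU_l^\top$.

Revealing the matrices $U_l^\top W_l$ from the top down reveals nothing about the complementary Gaussian parts $P_lW_l$. Therefore, **given $\mathcal F_{l-1}$, the matrix $P_lW_l$ is distributed as $P_l$ times a fresh Gaussian matrix.**

**Step 2: A trajectory that ends at the target.** Fix an integer $A\ge\max(100,2C_0+2)$. Let $F_0$ consist of the first $2d$ coordinate vectors. Put $F_l=W_l\cdots W_1F_0$ and
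$$E_l=U_l^\top F_l=R_l\cdots R_1U_0^\top F_0 .$$
The matrices $E_l$ are $\mathcal F_0$-measurable.

For $l\ge1$, the range of $F_l$ is uniform and independent of $U_l$. So (F3) gives $|E_lz|\asymp\sqrt{k/n}\,|F_lz|$ for all $z$. Lemma A.1 with $p=2d$ and $m=n$ then gives
$$|E_lz|^2\le Ce^{C_0\alpha(L-l)}|E_{L+1}z|^2 .$$

The range of $E_{L+1}$ is a uniform $2d$-dimensional subspace of $\mathbb R^k$. By (F3), its projection onto the first $d$ coordinates has a right inverse of norm at most $C$. Hence there is an $\mathcal F_0$-measurable matrix $X_*$ such that the $k\times d$ matrices $Y_l=E_lX_*$ satisfy
$$Y_l=R_lY_{l-1},\qquad\|Y_l\|^2\le Ce^{C_0\alpha(L-l)}\quad(l\ge1),\tag{4}$$
and the first $d$ rows of $Y_{L+1}$ equal $T$.

**Step 3: The feedback rule.** Leave the entry layer unmasked, and write its column for $\beta$ as $g_0/\sqrt n$. W.h.p. $\min_i|g_{0,i}|\ge n^{-2}$, so its gates are determined by the signs of $g_0$. Its output is $B_0y+\beta a_0/\sqrt n$. Here $a_0=\sigma(g_0)$, and $B_0$ is an $n\times d$ Gaussian matrix with the inactive rows set to zero.

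Dropping the positive factor $1-s$, transport layer $l$ will be $M_l=W_l+D_l+N_l$, as in Lemma A.2. With $\Gamma=n^{0.45}$, define
$$B_l=M_lB_{l-1},\qquad a_l=M_la_{l-1}/\Gamma,\qquad G_l=B_l^\top B_l,\qquad V_l=B_lG_l^{-1/2}.$$
W.h.p. $I/4\preceq G_0\preceq I$.

The $k$ backward directions are brought under control gradually. Put $\tau=\lceil1/\alpha\rceil$, $r=\lceil\alpha^3n\rceil$ and $L_0=2\tau\lceil A\alpha^{-2}\rceil$. Let $J_l$ project $\mathbb R^k$ onto its first $\min(k,r\lfloor l/\tau\rfloor)$ coordinates. Then $J_l=I$ for $l\ge L_0/2$. Set $\kappa^2=e^{-(C_0+1/2)\alpha L}$, and define the tracking error and its normalized form by
$$e_l=J_lU_l^\top B_l-1_{\{l\ge L_0\}}\kappa Y_l,\qquad Z_l=e_lG_l^{-1/2}.$$

Let $\gamma=C_1\alpha$. At layer $l$, use Lemma A.3, with a fixed measurable rule, to choose $Q_l$ and then $D_l$ such that
$$J_{l-1}U_l^\top Q_l=-\gamma J_{l-1}R_lZ_{l-1},\qquad D_lV_{l-1}=Q_l,\qquad D_la_{l-1}=\Gamma\mathbf 1.\tag{5}$$
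Realize $D_l$ by Lemma A.2, conditionally on $\mathcal F_{l-1}$ and $W_l$. If this is impossible, or makes $G_l$ singular, declare *failure* and continue formally with $M_l=W_l$. The process is then always defined.

Two facts about this process will be needed. First, by Step 1,
$$\Omega_l=V_{l-1}^\top W_l^\top P_lW_lV_{l-1}$$
is $1/n$ times a Wishart matrix with $n-k$ degrees of freedom, independent of $\mathcal F_{l-1}$. So Lemma A.1 applies to $G_l$ with $p=d$, and w.h.p. $\Omega_l\succeq I/4$.

Second, let $l\le L_0$. Because Gram–Schmidt is triangular, $B_l$ is a function of $U_lJ_{l-1}$ and of variables independent of $U_l$. Given these, the other columns of $U_l$ form a uniform frame in the orthogonal complement. By (F3), w.h.p.
$$\|(I-J_{l-1})U_l^\top V_l\|\le C\sqrt\alpha.\tag{6}$$

Steps 4 and 5 prove by induction that w.h.p. the following hold for every $t\le L$:

- no failure occurs up to layer $t$, and $(V_t,a_t)$ is spread;
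- $|a_t|\le2\sqrt n$, $\|a_t\|_\infty\le\log n$ and $\|W_{t+1}a_t\|_\infty\le25n^{0.05}$;
- the error satisfies
$$\|Z_t\|\le C_2\sqrt\alpha,\qquad\|Z_t\|_F\le C_2\sqrt{sd}.\tag{7}$$

At $t=0$ we have $Z_0=0$. The bounds on $a_0$ hold since $a_0=\sigma(g_0)$ is independent of $W_1$. Spreadness at $t=0$ is checked at the end of Step 4.

**Step 4: The next layer is feasible.** Assume the claims at $t-1$. By Lemma A.3 and (7),
$$\|Q_t\|\le C\alpha^{3/2},\qquad\max_i|(Q_t)_i|\le C\alpha\sqrt{sd/n}=Cs/\sqrt K .$$
The entries of $D_t$ are therefore at most $Cs/\sqrt{Kn}+Cn^{-0.55}$. **Choose $K$ so that this is below $s/(7\sqrt n)$.** This is where the cubic threshold enters.

Lemma A.2 now gives $\|Q_t+N_tV_{t-1}\|\le C\sqrt K\alpha^{3/2}\le\alpha/20$. Since $B_t=(W_tV_{t-1}+Q_t+N_tV_{t-1})G_{t-1}^{1/2}$ and $\Omega_t\succeq I/4$,
$$(1-\alpha/4)\,G_t^\sharp\preceq B_t^\top P_tB_t\preceq(1+\alpha/4)\,G_t^\sharp.\tag{8}$$
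As $G_t\succeq B_t^\top P_tB_t$, no failure occurs. Lemma A.1 gives
$$\|G_l^{1/2}G_t^{-1/2}\|\le Ce^{C\alpha(t-l)}\qquad(l\le t).\tag{9}$$
The constants in (3), (6) and (9) do not depend on $C_1$ or $C_2$.

Next, $a_t-\mathbf 1=(W_t+N_t)a_{t-1}/\Gamma$. Hence $|a_t-\mathbf 1|\le8n^{0.05}$ and $\|a_t-\mathbf 1\|_\infty=o(1)$. With (F1), this gives the three bounds on $a_t$.

To prove spreadness, write $W_tV_{t-1}=X_0+P_tg$. Here $X_0$ is $\mathcal F_{t-1}$-measurable with $\|X_0\|\le3$, and $g$ is a fresh $n\times d$ matrix with $N(0,1/n)$ entries. W.h.p. $\|g\|\le2$ and $\|g-P_tg\|\le C\sqrt\alpha$.

Fix $|z|=1$ and $|u|\le10$. The coordinates of $(X_0+g)z+u\mathbf 1/\sqrt n$ are conditionally independent. Each has modulus at least $n^{-1/2}$ with probability above $0.3$. So the $\ell_1$ norm is at least $\sqrt n/4$, except with probability $e^{-cn}$. Since $\alpha$ is small, a net with $C^d$ points gives the bound $\sqrt n/8$ for all such $(z,u)$. For $|u|>10$, the $\ell_1$ norm is at least $(|u|-5)\sqrt n$.

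Thus $(X_0+g,\mathbf 1)$ is spread. The matrix $M_tV_{t-1}$ is within $C\sqrt\alpha$ of $X_0+g$, so $(M_tV_{t-1},a_t)$ is spread too. That matrix has norm at most $6$ and the same range as $V_t$. Hence $(V_t,a_t)$ is spread, with a constant independent of $t$.

The same argument applies at $t=0$ after conditioning on $g_0$, because w.h.p. at least $0.4n$ rows are active and $\|a_0\|_1\ge0.3n$.

**Step 5: The error stays small.** Triangularity gives $JR_l=JR_lJ$ for each of the projections $J$. Together with (4) and (5), this yields
$$e_l=(1-\gamma)J_{l-1}R_le_{l-1}+J_{l-1}U_l^\top N_lB_{l-1}+I_l,\tag{10}$$
where
$$I_l=(J_l-J_{l-1})U_l^\top B_l-1_{\{l=L_0\}}\kappa Y_l .$$

The term $I_l$ vanishes unless $\tau$ divides $l$. For $l\le L_0/2$, the matrix $I_lG_l^{-1/2}$ has rank at most $r$, and has norm at most $C\sqrt\alpha$ by (6). The only later nonzero term is at $l=L_0$. There (4) and (9) give
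$$\|I_{L_0}G_{L_0}^{-1/2}\|^2\le Ce^{-\alpha L/2+C\alpha L_0}\le\alpha^3,$$
because $L\ge CL_0$. In all cases,
$$\|I_lG_l^{-1/2}\|_F\le C\sqrt{\alpha^3d}.\tag{11}$$

Let $\Phi_{t,l}=(J_{t-1}R_t)\cdots(J_lR_{l+1})$, with $\Phi_{t,t}=I$. On a run of factors with the same $J$, the product equals $J$ times the product of the $R_j$. There are at most $\alpha(t-l)+2$ runs. So (3) gives $\|\Phi_{t,l}\|\le Ce^{C\alpha(t-l)}$.

None of the growth rates $C\alpha$ in this step depends on $C_1$. Choose $C_1$ so large that the damping $(1-\gamma)^{t-l}$ absorbs all of them and leaves a factor $e^{-\alpha(t-l)}$.

*Operator norm.* Unroll (10), multiply by $G_t^{-1/2}$, and use (9) and Lemma A.2:
$$\|Z_t\|\le C\sum_{l\le t}e^{-\alpha(t-l)}\big(\sqrt{s\alpha}+\|I_lG_l^{-1/2}\|\big)\le C\sqrt K\alpha+C\sqrt\alpha\,e^{-\alpha(t-L_0/2)_+}.$$
For $\alpha\le1/K$, this is the first bound of (7). It also shows that
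$$\|Z_t\|\le C\sqrt K\alpha\qquad(t\ge L_0).\tag{12}$$

*Frobenius norm.* Here the noise terms must be added in squares. Put $\psi_l=\|\Phi_{t,l}Z_l\|_F$, and for a given $l\le t$ put
$$X=\Phi_{t,l-1}Z_{l-1},\qquad\Xi=\Phi_{t,l}J_{l-1}U_l^\top N_lV_{l-1}.$$
By (8), $G_{l-1}^{1/2}G_l^{-1}G_{l-1}^{1/2}\preceq(1+\alpha)\Omega_l^{-1}$. So (10) gives
$$\psi_l\le(1+\alpha)\big\|((1-\gamma)X+\Xi)\,\Omega_l^{-1/2}\big\|_F+\|\Phi_{t,l}\|\,\|I_lG_l^{-1/2}\|_F .$$
Expanding the square of the first norm produces three terms.

- The matrix $X$ is $\mathcal F_{l-1}$-measurable. Multiplication by $\Omega_l^{-1/2}$ scales the squared norm of each row by a copy of $n/\chi^2_{n-k-d+1}$. Hence w.h.p. $\|X\Omega_l^{-1/2}\|_F^2\le(1+C\alpha)\psi_{l-1}^2$.
- Given $\mathcal F_{l-1}$ and $W_l$, the cross term $\langle X\Omega_l^{-1},\Xi\rangle$ is centered. Its variance is $O(\|X\|_F^2\log^2n/n)=O(\log^2n)$. Hence it is $o(n)$ w.h.p.
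- By Lemma A.2, $\|\Xi\,\Omega_l^{-1/2}\|_F^2\le C\|\Phi_{t,l}\|^2s\alpha d$.

With $\rho=(1-\gamma)(1+C\alpha)$, it follows that
$$\psi_l\le\big(\rho^2\psi_{l-1}^2+C\|\Phi_{t,l}\|^2s\alpha d+o(n)\big)^{1/2}+\|\Phi_{t,l}\|\,\|I_lG_l^{-1/2}\|_F .$$
Iterate from $\psi_0=0$, using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$. By (11),
$$\|Z_t\|_F=\psi_t\le C\Big(\sum_{l\le t}e^{-2\alpha(t-l)}s\alpha d+o(n)\Big)^{1/2}+C\sum_{l\le t,\ \tau\mid l}e^{-\alpha(t-l)}\sqrt{\alpha^3d}\le C\sqrt{sd}.$$
The constants obtained in both bounds do not depend on $C_2$. Taking $C_2$ larger than them closes the induction.

**Step 6: Synchronization.** Write $G_l=B_l^\top P_lB_l+(U_l^\top B_l)^\top(U_l^\top B_l)$.

For $l<L_0$, (6) and (7) give $\|U_l^\top V_l\|\le C\sqrt\alpha$. By (8), $G_l\preceq(1+C\alpha)G_l^\sharp$. Lemma A.1 gives $\|G_{L_0-1}\|\le Ce^{C\alpha L_0}$.

For $l\ge L_0$, we have $U_l^\top B_l=Z_lG_l^{1/2}+\kappa Y_l$, and $2\|Z_l\|^2\le\alpha/4$ by (12). Hence
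$$G_l\preceq(1+\alpha)G_l^\sharp+3\kappa^2\|Y_l\|^2I .$$
The rate in Lemma A.1 is now $\mu\le(1+\alpha)(1-A\alpha)e^{C_0\alpha}\le e^{-(C_0+1)\alpha}$, by the choice of $A$. Using (4), the definition of $\kappa$, and $L\ge CL_0$,
$$\|G_L\|\le Ce^{C\alpha L_0-(C_0+1)\alpha L}+C\kappa^2\sum_{l\le L}e^{-\alpha(L-l)}\le C\kappa^2/\alpha .$$
With (12), this gives $\|e_L\|\le C\kappa\sqrt{K\alpha}$. Since $U_{L+1}^\top W_{L+1}B_L=\kappa Y_{L+1}+R_{L+1}e_L$,
$$\big\|(\text{first $d$ rows of }W_{L+1}B_L)-\kappa T\big\|\le C\kappa\sqrt{K\alpha}.\tag{13}$$

For $1\le l\le L$ we have $\|B_l\|=O(1)$ and $\|a_l-\mathbf 1\|_\infty=o(1)$. So $B_ly+\beta\Gamma^la_l/\sqrt n$ has positive coordinates. The ReLUs of the transport layers therefore act as the identity, and this vector is the actual activation, up to the dropped scalars.

**Step 7: The exit layer.** Use two disjoint random classes of free edges: steering edges of density $n^{-0.4}$ and *fine* edges of density $n^{-0.65}$. Keep all other edges. On both classes, the true weights $w_{ij}$ are independent of $W=W_{L+1}$.

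Let $b$ equal $0$ in the first $d$ coordinates, $1$ in coordinate $d+1$, and $-1$ elsewhere. Lemma A.3 gives $D$ with
$$DV_L=0,\qquad Da_L=b-Wa_L,\qquad|D_{ij}|\le Cn^{-0.95}.$$
This is small enough for Lemma A.2 at density $n^{-0.4}$. Realize $D$ on the steering edges, and first delete all fine edges.

Deleting the fine edges changes coordinate $i$ of the image of $a_L$ by $-\sum_{j\text{ fine}}W_{ij}a_{L,j}$. By Bernstein's inequality this is $O(n^{-0.3})$ for all $i$, w.h.p. Together with the bound on $Na_L$, every coordinate of the image is within $n^{-0.19}$ of $b$.

Now restore some fine edges in each row $i\le d$. In units of $n^{-1/2}$, the residual is at most $n^{0.31}$. The available terms $\sqrt n\,w_{ij}a_{L,j}$ are $\Theta(n^{0.35})$ conditionally independent centered Gaussians of variance $1+o(1)$. Split them into two halves.

The first half contains $\Omega(n^{0.35})$ terms of the required sign with modulus in $[\frac14,\frac12]$. These bring the residual into $[-\frac12,\frac12]$. The densities in the second half are bounded below on $[-1,1]$, so a positive fraction of those terms can be coupled to independent $U[-1,1]$ variables. Lemma 2.1 reduces the residual below $e^{-n^{0.3}}$. The failure probability per row is $e^{-\Omega(n^{0.35})}$.

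The fine edges perturb the layer by a matrix with $O(n^{0.35})$ nonzero entries in each row and column, each of size $O(n^{-1/2}\log n)$. Its norm is $o(1)$, and so is $\|N\|$. Since $DV_L=0$, the masked exit layer maps $B_L$ to $WB_L+o(1)$.

Apply the exit layer to $B_Ly+\beta\Gamma^La_L/\sqrt n$ and divide by $\kappa$, which does not depend on $n$. The three claims follow from (13) and the image of $a_L$. ∎

### A.3 Proof of Theorem 3.1

Split the source into one stage per target layer, each long enough for Proposition A.4. Pad the output layer with virtual neurons, which do not affect the output. Each exit layer leaves at most its first $d+1$ neurons active, so the next stage has the required form.

Apply the proposition to each $T_j$. Up to positive scalars, the stages compute
$$y_j=\sigma(T_j'y_{j-1}+\beta_{j-1}u_j),\qquad\beta_j=\xi_j\beta_{j-1}+v_j\cdot y_{j-1},$$
starting from $(y_0,\beta_0)=(x,n^4)$, with no ReLU in the last stage.

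By induction, $|y_j|\le2$ and $\beta_j\ge n^4$ on the unit ball, and $\beta_j$ has supremum and Lipschitz constant at most $n^{O(1)}$. The terms $\beta_{j-1}u_j$ are therefore $o(1)$ in both senses.

Put $\eta=C\sqrt{K\alpha}$. The output has Lipschitz constant at most $(1+\eta)^{L_T}+o(1)$ and error at most $(1+\eta)^{L_T}-1+o(1)$. For $\alpha\le c\varepsilon^2/L_T^2$, these are at most $2$ and $\varepsilon$. ∎

## B Proof of SLT Non-Existence Below the Threshold

Put $h=d/2$ and $\theta=d/64$. For a matrix $J$ with $d$ columns, let $\operatorname{vol}_j(J)$ be the $j$-dimensional volume spanned by its first $j$ columns. Define
$$\Psi(J)=\operatorname{vol}_d(J)/\operatorname{vol}_h(J)^2,$$
with $\Psi(J)=0$ if $J$ has rank below $d$.

The function $\Psi$ is invariant under positive scaling and under orthogonal maps on the left. If $V$ is the Gram–Schmidt frame of $J$, then
$$\Psi(MJ)=\Psi(MV)\,\Psi(J).\tag{14}$$
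Tracking such volumes is the classical method for Gaussian products (Newman, 1986). The next lemma adapts it to masked layers.

**Lemma B.1 (The Cost of One Layer).** *Let $M$ have $m\le n$ rows and independent $N(0,1)$ entries, except for a fixed set of zero entries, with at most $t=d/32$ in each column. For every $V$ with $d$ orthonormal columns,*
$$\mathbb E\,\Psi(MV)^\theta\le e^{-d^3/(1024n)}.$$

*Proof.* Assume $m\ge d$, since otherwise $\Psi=0$. By Cauchy–Schwarz,
$$(\mathbb E\Psi^\theta)^2\le\mathbb E\operatorname{vol}_d(MV)^{2\theta}\cdot\mathbb E\operatorname{vol}_h(MV)^{-4\theta}.$$
For a standard Gaussian matrix with $m$ rows, $\operatorname{vol}_j^2$ is a product of independent variables $\chi^2_{m-i}$, $0\le i<j$.

*The positive moment.* Fill the zeros of $M$ with independent Gaussians. Each maximal minor of $MV$ is multilinear in the rows, so it is the conditional mean of the corresponding filled minor. The volume is the Euclidean norm of the vector of minors. Jensen's inequality gives
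$$\mathbb E\operatorname{vol}_d(MV)^{2\theta}\le\prod_{i<d}\mathbb E(\chi^2_{m-i})^\theta\le\prod_{i<d}(m-i+2\theta)^\theta .$$

*The negative moment.* Let $V'$ consist of the first $h$ columns of $V$, with rows $v_j$. Let $A_i$ be the support of row $i$ of $M$. Gaussian integration over $Z\in\mathbb R^{h\times4\theta}$ gives
$$\mathbb E\operatorname{vol}_h(MV)^{-4\theta}=(2\pi)^{-2h\theta}\int\mathbb Ee^{-\|MV'Z\|_F^2/2}\,dZ=(2\pi)^{-2h\theta}\int e^{-\frac12\sum_i\varphi_Z(A_i)}\,dZ,$$
where
$$\varphi_Z(A)=\log\det\Big(I+\sum_{j\in A}Z^\top v_jv_j^\top Z\Big).$$

The set function $\varphi_Z$ is increasing and submodular, and vanishes on the empty set. Every index lies in at least $m-t$ of the sets $A_i$. Shearer's inequality (Chung et al., 1986) therefore gives $\sum_i\varphi_Z(A_i)\ge(m-t)\varphi_Z(\text{all indices})$. To see this directly, write each $\varphi_Z(A_i)$ as a sum of increments in index order. By submodularity, the increment at $j$ is at least $\varphi_Z(\{1,\dots,j\})-\varphi_Z(\{1,\dots,j-1\})$.

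The integral is thus at most its value for a standard Gaussian matrix with $m-t$ rows:
$$\mathbb E\operatorname{vol}_h(MV)^{-4\theta}\le\prod_{i<h}\mathbb E(\chi^2_{m-t-i})^{-2\theta}\le\prod_{i<h}(m-t-i-4\theta)^{-2\theta}.$$

*Combining the two.* Put $\nu_i=m-t-i-4\theta$, so that $h/4\le\nu_i\le n$ for $i<h$. Note that $t+6\theta=h/4$. Pairing the factors $i$ and $i+h$ of the positive moment gives
$$(\mathbb E\Psi^\theta)^2\le\prod_{i<h}\Big[\frac{(\nu_i+h/4)(\nu_i-3h/4)}{\nu_i^2}\Big]^\theta\le\prod_{i<h}\Big(1-\frac h{4\nu_i}\Big)^{2\theta}\le e^{-\theta h^2/(2n)}.$$
Taking square roots proves the lemma. ∎

**Proof of Theorem 3.2.**

*The counting term.* Fix the source and a mask. Suppose that the mask gives tickets for both $O$ and $O'$, possibly with different output scales. For each unit vector $x$, both $Ox$ and $O'x$ are within $\frac12$ of $f_m(x)/|f_m(x)|$. Hence $\|O-O'\|\le1$, which implies $\operatorname{tr}(O'^\top O)\ge d/2$.

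The trace is $\sqrt d$-Lipschitz in the Frobenius norm and has mean zero on each component of the orthogonal group. By concentration of Haar measure (Meckes, 2019, Chapter 5), the targets served by one mask have measure at most $e^{-cd^2}$. Sum over the $2^{N_{\rm free}}$ masks.

*The rank-collapse term.* Given a ticket, put $F=\lambda O^\top f_m$. Then $|F(x)-x|\le\frac14$ on the unit ball. For $|y|\le\frac34$, Brouwer's theorem applied to $x\mapsto y+x-F(x)$ shows that $y$ lies in the image of $F$.

By the area formula, $|\det DF|\ge(3/4)^d$ on a set of positive measure. Also $\|DF\|\le\Lambda$, so $\Psi(DF)\ge(2\Lambda)^{-d}$ on that set.

At almost every point, the Jacobian of $f_m$ is the product of the masked layers with the inactive neurons removed. There are at most $2^{N_{\rm free}}2^{nL_S}$ choices of a mask and a set of active neurons. For each fixed choice, the factors of the product $J$ are independent and, up to scaling, satisfy the hypotheses of Lemma B.1. By (14) and successive conditioning,
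$$\mathbb E\Psi(J)^\theta\le e^{-L_Sd^3/(1024n)}.$$
Markov's inequality at level $(2\Lambda)^{-d\theta}$ and a union bound complete the proof of (1).

*The consequence of (2).* Put $u=L_Sd^3/n$. Suppose first that $u\ge64d^2\log(2\Lambda)$. Under (2), each of $2^{N_{\rm free}}$, $2^{nL_S}$ and $(2\Lambda)^{d^2/64}$ is at most $e^{u/4096}$. So the second bound in (1) is at most $e^{-u/4096}$. If instead $u<64d^2\log(2\Lambda)$, then $N_{\rm free}\le64c'd^2$, and the first bound suffices for small $c'$. ∎

**Proof of Corollary 3.4.** There are at most $2^{nL_S}$ neuron masks. Deleting a neuron has the same effect on the Jacobian as making it inactive. The preceding proof therefore applies with $N_{\rm free}$ replaced by $nL_S$. Both conditions in (2) then follow from $n^2\log(2\Lambda)\le cd^3$. ∎
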